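\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand\cC{\mathcal C}
\newcommand\cK{\mathcal K}
\newcommand\cU{\mathcal U}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\GHe}{GHe}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Uniform and Norm Density of Henig Global Proper Efficient Points of Convex Sets}
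\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove density theorems of Arrow--Barankin--Blackwell type for ordering cones that may contain normalized weakly null sequences. Let $A$ be a super weakly compact convex subset of a Banach space ordered by a closed normal cone with a base. Then the Henig global proper efficient points of $A$ are dense in the efficient set for the topology of uniform convergence on weak$^*$ null sequences. In particular, in $\ell^p$, $1<p<\infty$, where norm density fails, every efficient point of a closed bounded convex set is a uniform limit of proper efficient points. In the Lorentz space $d(w,1)$ we obtain norm density for every weakly compact convex set and every closed normal cone. Thus the classical sufficient conditions on the cone are not necessary. In contrast, norm density fails in $L^{p,1}(0,\infty)$. The proof combines dilating cones, the canonical Ramsey theorem and the Knaster--Kuratowski--Mazurkiewicz theorem.
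\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 46N10; 46B40; 46B45.

\section{Introduction}
Arrow, Barankin and Blackwell \cite{ABB} proved that every efficient point of a compact convex subset of $\R^n$ is a limit of points that optimize a strictly positive linear functional. For convex sets these are exactly the proper efficient points of Henig \cite{Henig}. For a weakly compact convex subset of a normed space, ordered by a closed cone with a base, the theorem remains true in the weak topology \cite{Fu,NgZheng}. Much work has gone into replacing weak approximation by norm approximation. Jahn \cite{Jahn} did so for Bishop--Phelps cones, Petschke \cite{Petschke} for cones with a bounded base, Gong \cite{Gong} for cones whose origin is a point of continuity, and Ng and Zheng \cite{NgZheng} for quasi-Bishop--Phelps cones; see also \cite{BednarczukSong,BorweinZhuang}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} proved norm density of Henig global proper efficient points, without convexity, under a strict separation property between the cone and its conic neighbourhoods. They showed that this property forces a bounded base, and asked whether it can be relaxed so as to reach a broader class of cones \cite[Problem~1]{GM}.

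Each of these hypotheses implies the condition
\begin{equation}\label{eq:S}\tag{S}
\text{every weakly null sequence in the ordering cone is norm null.}
\end{equation}
Condition \eqref{eq:S} excludes the natural cones of $c_0$, of $\ell^p$ for $1<p<\infty$, and of the Lorentz sequence spaces. Some restriction is unavoidable. Daniilidis, De Bernardi and Miglierina \cite{DDM} found a weakly compact convex subset of $\ell^2$ with an isolated efficient point that is not proper, and they interpreted it as showing that a bounded base, or some variant of it, is essentially necessary. Two questions remain. Can norm density hold for all weakly compact convex sets when \eqref{eq:S} fails? And when norm density fails, is weak approximation all that survives?

In this paper we answer both questions. Our main theorem says that, for a super weakly compact convex set and a closed normal cone with a base, weak approximation can be improved to norm approximation after applying any given operator into $c_0$. In $\ell^p$ this means that an efficient point can be approximated by proper efficient points \emph{uniformly in all the criteria}, whereas weak approximation controls only finitely many of them at a time. In $c_0$ it gives norm density for super weakly compact convex sets. In the Lorentz space $d(w,1)$ it gives norm density for \emph{all} weakly compact convex sets. To our knowledge, the natural cones of the spaces $d(w,1)$ are the first cones failing \eqref{eq:S} for which the theorem of Arrow, Barankin and Blackwell is shown to hold in this full form.

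The usual proofs show that the sections of the set by dilating cones shrink in norm to the efficient point, so that any proper efficient point in a thin section will do. In our setting the sections need not shrink, and a good point has to be selected. If there were none, we could cover a skeleton of the infinite simplex with smaller multiplicity than its dimension allows.

Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:tools} bounds the number of long steps in a monotone chain (Proposition~\ref{prop:chains}) and proves the covering theorem (Theorem~\ref{thm:cover}). Section~\ref{sec:density} contains the main result, Theorem~\ref{thm:main}, and the norm density theorem for $d(w,1)$, Theorem~\ref{thm:lorentz}. Examples there show that neither convexity nor normality can be omitted. Theorem~\ref{thm:function} shows that the analogous statements for functions on $(0,\infty)$ are false, even for convergence in measure. The case of arbitrary weakly compact convex subsets of $c_0$ is left open.

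\section{Notation and preliminaries}\label{sec:prelim}
All spaces are real Banach spaces, and operators are linear and bounded. We write $B_X$ for the closed unit ball of $X$, and $\co(A)$, $\inte(A)$, $\overline A$ for the convex hull, the interior and the norm closure of a set $A$. The unit vectors of a sequence space are denoted by $e_n$, and $\one_E$ is the indicator function of $E$. Cones are convex and different from $\{0\}$ and $X$.

Let $\cC\subset X$ be a closed cone, and write $x\le y$ if $y-x\in\cC$. We put
\[
\cC^\#:=\{f\in X^*\colon f(c)>0\text{ for all }c\in\cC\setminus\{0\}\}.
\]
The cone has a base if and only if $\cC^\#\neq\emptyset$. This is automatic if $X$ is separable and $\cC\cap(-\cC)=\{0\}$: take $\sum_k2^{-k}f_k$, where $(f_k)_k$ is weak$^*$ dense in the set of positive functionals in $B_{X^*}$. The cone is \emph{normal} if there is $\gamma>0$ such that $\|a\|\le\gamma\|a+b\|$ for all $a,b\in\cC$. A normal cone satisfies $\cC\cap(-\cC)=\{0\}$, and the positive cone of a Banach lattice is normal.

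A point $x\in A$ is \emph{efficient}, written $x\in\Min(A,\cC)$, if $A\cap(x-\cC)=\{x\}$. It is \emph{Henig global proper efficient}, written $x\in\GHe(A,\cC)$, if $x\in\Min(A,\cK)$ for some cone $\cK$, not necessarily closed, with $\cC\setminus\{0\}\subset\inte(\cK)$. We write $x\in\Pos(A,\cC)$ if some $g\in\cC^\#$ attains its minimum over $A$ at $x$. It is well known that
\begin{equation}\label{eq:pos}
\GHe(A,\cC)=\Pos(A,\cC)\quad\text{whenever $A$ is convex.}
\end{equation}
Indeed, given $g$, take $\cK=\{g>0\}\cup\{0\}$; given $\cK$, separate $A$ from the open convex set $x-\inte(\cK)$.

A weakly compact set $D\subset X$ is \emph{super weakly compact} if, for every free ultrafilter $\cU$, the set $D^\cU$ is relatively weakly compact in the ultrapower $X^\cU$; see \cite{LancienRaja}. This class is stable under translations, finite unions and images by operators. It contains all weakly compact subsets of superreflexive spaces, such as $\ell^p$ and $L^p$ for $1<p<\infty$. Given $\theta>0$, we call $(z_1,\dots,z_N)$ a \emph{$\theta$-James sequence} if
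\[
d\bigl(\co\{z_1,\dots,z_l\},\co\{z_{l+1},\dots,z_N\}\bigr)\ge\theta\qquad(1\le l<N).
\]

\begin{fact}[{\cite[Proposition 3.2]{LancienRaja}}]\label{fact:james}
If $D$ is super weakly compact and $\theta>0$, then the $\theta$-James sequences in $D$ have bounded length.
\end{fact}

For a finite set $S\subset\N$, let $\Delta(S)$ be the simplex of probability vectors on $\N$ supported in $S$.

\begin{fact}[Knaster, Kuratowski and Mazurkiewicz \cite{KKM}]\label{fact:kkm}
Let $V_s$, $s\in S$, be closed subsets of $\Delta(S)$ such that $\Delta(S')\subset\bigcup_{s\in S'}V_s$ for every nonempty $S'\subset S$. Then $\bigcap_{s\in S}V_s\ne\emptyset$.
\end{fact}

\begin{fact}[Erd\H{o}s and Rado \cite{ErdosRado}]\label{fact:er}
Let $\chi$ be any function on the $m$-element subsets of $\N$. There are an infinite set $H\subset\N$ and a set $J\subset\{1,\dots,m\}$ such that, for subsets $S=\{s_1<\dots<s_m\}$ and $S'=\{s_1'<\dots<s_m'\}$ of $H$, we have $\chi(S)=\chi(S')$ if and only if $s_i=s_i'$ for all $i\in J$.
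\end{fact}

Finally, let $1=w_1\ge w_2\ge\dots>0$ with $w_n\to0$ and $\sum_nw_n=\infty$. For $1\le p<\infty$, the Lorentz space $d(w,p)$ consists of the $x\in c_0$ such that $\|x\|:=(\sum_nw_n(x_n^*)^p)^{1/p}$ is finite, where $(x_n^*)_n$ is the decreasing rearrangement of $(|x_n|)_n$. It is reflexive if $p>1$. The space $\ell^{p,1}$, $1<p<\infty$, is $d(w,1)$ with $w_n=n^{1/p-1}$. The unit vectors form a symmetric basis of $d(w,p)$. They are weakly null, because $\|\one_F\|/|F|\to0$ as $|F|\to\infty$. Hence the natural cone fails \eqref{eq:S}.

\begin{fact}[{\cite[Proposition 4.e.3]{LT}}]\label{fact:lorentz}
Every normalized block sequence $(u_k)_k$ in $d(w,1)$ with $\|u_k\|_\infty\to0$ has a subsequence equivalent to the unit vector basis of $\ell^1$.
\end{fact}

\section{Dilating cones and a covering theorem}\label{sec:tools}
This section prepares the proof of the main theorem. We first describe the setting.

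\begin{definition}\label{def:adm}
Let $\cC\subset X$ be a closed cone with a base, $A\subset X$ a nonempty weakly compact convex set, and $T\colon X\to c_0$ an operator. The triple $(A,\cC,T)$ is \emph{admissible} if one of the following conditions holds.
\begin{itemize}
\item[(a)] $\cC$ is normal and $A$ is super weakly compact.
\item[(b)] $T$ maps $\cC$ into the natural cone of $c_0$, and $T(A)$ is super weakly compact.
\end{itemize}
\end{definition}

Fix $f\in\cC^\#$ with $\|f\|=1$, and put
\[
\cK_n:=\{x\in X\colon d(x,\cC)\le f(x)/n\}\qquad(n\in\N).
\]
These cones are a convenient variant of the Henig dilating cones used in \cite{BorweinZhuang,GM}. The following properties are standard for such cones.

\begin{lemma}\label{lem:cones}
Let $\cC$ be a closed cone with a base and $A$ a weakly compact convex set.
\begin{itemize}
\item[(i)] The sets $\cK_n$ are closed cones that decrease to $\cC$, and $\cC\setminus\{0\}\subset\inte(\cK_n)$.
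\item[(ii)] For all $x\in A$ and $n\in\N$, the set $(x-\cK_n)\cap\GHe(A,\cC)$ is nonempty.
\item[(iii)] If $0\in\Min(A,\cC)$, then every weak neighbourhood of $0$ contains the section $A_n:=A\cap(-\cK_n)$ for all large $n$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $d(\cdot,\cC)-f/n$ is continuous, sublinear and negative on $\cC\setminus\{0\}$. Since $\cC$ is closed, $\bigcap_n\cK_n=\cC$.

(ii) We have $f\ge0$ on $\cK_n$. If $z\in\cK_n$ and $f(z)=0$, then $z\in\cC$, so $z=0$. Therefore a minimizer of $f$ on the weakly compact set $A\cap(x-\cK_n)$ belongs to $\Min(A,\cK_n)\subset\GHe(A,\cC)$.

(iii) The sets $A_n$ are weakly compact and decrease to $A\cap(-\cC)=\{0\}$.
\end{proof}

A finite sequence $(x_k)_k$ is a \emph{$\cK_n$-chain} if $x_k-x_{k+1}\in\cK_n$ for all $k$. Subsequences of $\cK_n$-chains are $\cK_n$-chains. An index $k$ is a \emph{$\delta$-step} if $\|T(x_k-x_{k+1})\|_\infty\ge\delta$.

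\begin{proposition}\label{prop:chains}
Let $(A,\cC,T)$ be admissible and $\delta>0$. There is $N\in\N$ such that, for all large $n$, every $\cK_n$-chain in $A$ has at most $N$ $\delta$-steps.
\end{proposition}
\begin{proof}
Let $R$ be the identity of $X$ in case (a), and let $R=T$ in case (b). In both cases $R(A)$ is super weakly compact, and there is $\gamma>0$ such that
\[
\|Ta\|_\infty\le\gamma\|R(a+b)\|\qquad(a,b\in\cC).
\]
Put $M:=1+\diam A$. Every point of $\cK_n\cap(A-A)$ is at distance less than $M/n$ from $\cC$. Let $n$ be so large that $(3\gamma\|R\|+\|T\|)M/n\le\delta/2$.

Let $k$ be a $\delta$-step of a $\cK_n$-chain in $A$, and take $u\in\co\{x_j\colon j\le k\}$ and $v\in\co\{x_j\colon j>k\}$. The three vectors $u-x_k$, $x_k-x_{k+1}$ and $x_{k+1}-v$ lie in $\cK_n\cap(A-A)$. Hence there are $a,b\in\cC$ with
\[
\|x_k-x_{k+1}-a\|<M/n,\qquad\|u-v-(a+b)\|<3M/n.
\]
It follows that
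\[
\delta\le\|Ta\|_\infty+\|T\|M/n\le\gamma\|R(u-v)\|+\delta/2,
\]
that is, $\|Ru-Rv\|\ge\theta:=\delta/(2\gamma)$. Consequently, if $k_1<\dots<k_l$ are $\delta$-steps, then $(Rx_{k_1},\dots,Rx_{k_l})$ is a $\theta$-James sequence in $R(A)$. Fact~\ref{fact:james} bounds $l$.
\end{proof}

The next lemma groups the coordinates of $c_0$ so that each point of a given super weakly compact set is large on only a bounded number of groups.

\begin{lemma}\label{lem:blocks}
Let $D\subset c_0$ be super weakly compact and $t>0$. There are $N\in\N$ and a partition of $\N$ into finite intervals $I_1,I_2,\dots$ such that each $z\in D$ satisfies $\max_{i\in I_j}|z_i|\ge t$ for at most $N$ indices $j$.
\end{lemma}
\begin{proof}
We may assume that $D=-D$. Let $\mathcal F$ be the family of finite sets $F\subset\N$ for which some $z\in D$ satisfies $z_i\ge t$ for all $i\in F$. Fix such a point $z^F$ for each $F\in\mathcal F$. Choose integers $0=k_0<k_1<\cdots$ so that
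\[
|z^F_i|\le t/2\quad\text{whenever }F\in\mathcal F,\ F\subset[1,k_j],\ i>k_{j+1},
\]
and let $I_j:=\N\cap(k_{j-1},k_j]$. By Fact~\ref{fact:james}, there is $L$ such that $D$ contains no $(t/2)$-James sequence of length $L$. We claim that $N=4L$ works.

Otherwise, after fixing a sign and the parity of $j$, we find $z\in D$ and indices $i_1<\dots<i_L$, lying in distinct nonadjacent intervals, with $z_{i_l}\ge t$ for all $l$. The sets $F_l:=\{i_1,\dots,i_l\}$ belong to $\mathcal F$. The coordinate $i_{l+1}$ of $z^{F_h}$ is at most $t/2$ if $h\le l$, and at least $t$ if $h>l$. Thus $(z^{F_1},\dots,z^{F_L})$ is a $(t/2)$-James sequence, a contradiction.
\end{proof}

We now come to the topological ingredient. For $m\ge2$, let $\Delta_m$ be the union of the simplices $\Delta(S)$ with $|S|=m$. The next result resembles Lebesgue's covering theorem, but the members of the cover are not required to be small. The second half of its proof is the classical deduction of Lebesgue's theorem from Fact~\ref{fact:kkm}.

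\begin{theorem}\label{thm:cover}
Let $(U_j)_{j\in\N}$ be a cover of $\Delta_m$ by sets whose intersection with each $\Delta(S)$, $|S|=m$, is closed. Assume that:
\begin{itemize}
\item[(i)] there is $L\in\N$ such that each $\Delta(S)$ meets at most $L$ of the sets $U_j$;
\item[(ii)] for each $j$, we have $U_j\cap\Delta(S)=\emptyset$ whenever $\min S$ is large enough.
\end{itemize}
Then some point of $\Delta_m$ belongs to $U_j$ for at least $m$ indices $j$.
\end{theorem}
\begin{proof}
We first show that, for some $S$ with $|S|=m$, no $U_j$ meets all the facets $\Delta(S\setminus\{s\})$, $s\in S$. If this is false, choose for each $S$ an index $\chi(S)$ such that $U_{\chi(S)}$ meets all the facets of $\Delta(S)$. Take $H$ and $J$ as in Fact~\ref{fact:er}. If $J=\emptyset$, then $\chi$ is constant on the $m$-element subsets of $H$, which contradicts (ii). So there is some $i\in J$. Choose $S_0\subset H$ with $m-1$ elements, and distinct $h_0,\dots,h_L\in H\setminus S_0$, such that each $h_l$ is the $i$-th element of $S_0\cup\{h_l\}$. The $L+1$ indices $\chi(S_0\cup\{h_l\})$ are distinct, and all the corresponding sets meet $\Delta(S_0)$. This contradicts (i).

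Fix such a set $S$. For each $j$, choose $c(j)\in S$ with $U_j\cap\Delta(S\setminus\{c(j)\})=\emptyset$, and put
\[
V_s:=\Delta(S)\cap\bigcup\{U_j\colon c(j)=s\}\qquad(s\in S).
\]
These sets cover $\Delta(S)$, and they are closed by (i). Every $\lambda\in V_s$ satisfies $\lambda_s>0$, so $\Delta(S')\subset\bigcup_{s\in S'}V_s$ for $S'\subset S$. By Fact~\ref{fact:kkm}, the $m$ sets $V_s$ have a common point. This point belongs to $U_j$ for $m$ different indices $j$.
\end{proof}

\section{Density results}\label{sec:density}
We first prove the general approximation theorem, then apply it to sequence spaces, and finally examine its limits.

\begin{theorem}\label{thm:main}
Let $(A,\cC,T)$ be admissible and $\bar x\in\Min(A,\cC)$. Then there is a sequence $(y_k)_k$ in $\GHe(A,\cC)=\Pos(A,\cC)$ such that
\[
y_k\to\bar x\ \text{ weakly}\qquad\text{and}\qquad\|Ty_k-T\bar x\|_\infty\to0.
\]
\end{theorem}
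\begin{proof}
After a translation, $\bar x=0$. Put $A_n:=A\cap(-\cK_n)$. By Lemma~\ref{lem:cones}(iii), it suffices to show that $\inf\{\|Ty\|_\infty\colon y\in A_n\cap\GHe(A,\cC)\}=0$ for every $n$. Suppose, on the contrary, that there are $t>0$ and $n_0\in\N$ such that
\begin{equation}\label{eq:large}
\|Ty\|_\infty\ge4t\qquad\text{for all }y\in A_{n_0}\cap\GHe(A,\cC).
\end{equation}
We will construct a cover that contradicts Theorem~\ref{thm:cover}.

\medskip\noindent\emph{Step 1: constants.}
Apply Lemma~\ref{lem:blocks} to $T(A)$ and $t$, obtaining $N_1$ and intervals $I_j$. The seminorms $p_j(x):=\max_{i\in I_j}|(Tx)_i|$ are weakly continuous, $\|Tx\|_\infty=\max_jp_j(x)$, and
\begin{equation}\label{eq:few}
|\{j\colon p_j(x)\ge t\}|\le N_1\qquad(x\in A).
\end{equation}
Let $N_2$ be given by Proposition~\ref{prop:chains} for $\delta=t$, and put
\[
m:=N_1(N_2+1)+1.
\]
Let $N_3$ be given by the same proposition for $\delta=t/m$, and put $\rho:=N_3+1$. Increasing $n_0$ preserves \eqref{eq:large}, so we may assume that both bounds hold for $\cK_{n_0}$-chains. Choose $q\in\N$ with $(1-1/m)^q\diam T(A)\le t$.

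Let $\Sigma_r$ be the triangulation of $\Delta_m$ obtained by $rq$ successive barycentric subdivisions. For $\lambda\in\Delta_m$, put $\nu(\lambda):=n_0+\min\supp\lambda$.

\medskip\noindent\emph{Step 2: a decreasing sequence of maps.}
We define maps $\Phi_0,\dots,\Phi_\rho\colon\Delta_m\to A$ such that $\Phi_r$ is affine on each simplex of $\Sigma_r$ and
\begin{equation}\label{eq:section}
\Phi_r(\lambda)\in A_{\nu(\lambda)}\qquad(\lambda\in\Delta_m).
\end{equation}
Let $\Phi_0:=0$. Given $\Phi_r$, use Lemma~\ref{lem:cones}(ii) to choose, for each vertex $v$ of $\Sigma_{r+1}$, a point
\[
\Phi_{r+1}(v)\in\bigl(\Phi_r(v)-\cK_{\nu(v)}\bigr)\cap\GHe(A,\cC).
\]
Then $\Phi_{r+1}(v)\in A_{\nu(v)}$. Extend $\Phi_{r+1}$ affinely to the simplices of $\Sigma_{r+1}$.

Each $\lambda\in\Delta_m$ is a convex combination $\sum_i\beta_iv_i$, with all $\beta_i>0$, of the at most $m$ vertices of a simplex of $\Sigma_{r+1}$. Since $\supp v_i\subset\supp\lambda$, we have $\nu(v_i)\ge\nu(\lambda)$. As the sections are convex and decreasing, \eqref{eq:section} holds for $\Phi_{r+1}$. Both maps are affine on that simplex, so
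\begin{equation}\label{eq:decrease}
\Phi_r(\lambda)-\Phi_{r+1}(\lambda)=\sum_i\beta_i\bigl(\Phi_r(v_i)-\Phi_{r+1}(v_i)\bigr),
\end{equation}
and each term of this sum lies in $\cK_{n_0}$. Moreover, one barycentric subdivision reduces the diameter of the affine image of a simplex with at most $m$ vertices at least by the factor $1-1/m$. By the choice of $q$,
\begin{equation}\label{eq:osc}
\|T\Phi_r(v_i)-T\Phi_r(\lambda)\|_\infty\le t\qquad\text{for all }i.
\end{equation}
Now define
\[
U_j:=\{\lambda\in\Delta_m\colon p_j(\Phi_r(\lambda))\ge2t\text{ for some }r\in\{0,\dots,\rho\}\}.
\]
The intersection of $U_j$ with each simplex $\Delta(S)$ is closed.

\medskip\noindent\emph{Step 3: the sets $U_j$ cover $\Delta_m$.}
Suppose that $\lambda$ is in none of them, so that $\|T\Phi_r(\lambda)\|_\infty<2t$ for all $r$. Fix $r<\rho$. In \eqref{eq:decrease}, some vertex $v$ has weight $\beta\ge1/m$. By \eqref{eq:osc} and \eqref{eq:large}, we have $\|T\Phi_r(v)\|_\infty\le3t$ and $\|T\Phi_{r+1}(v)\|_\infty\ge4t$. Put
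\[
u_r:=\Phi_r(\lambda)-\beta\bigl(\Phi_r(v)-\Phi_{r+1}(v)\bigr).
\]
This point is obtained from the convex combination $\sum_i\beta_i\Phi_r(v_i)$ by replacing $\Phi_r(v)$ with $\Phi_{r+1}(v)$, so $u_r\in A$. Also $\|T(\Phi_r(\lambda)-u_r)\|_\infty\ge t/m$. By \eqref{eq:decrease}, the sequence
\[
\Phi_0(\lambda),\ u_0,\ \Phi_1(\lambda),\ u_1,\ \dots,\ u_{\rho-1},\ \Phi_\rho(\lambda)
\]
is a $\cK_{n_0}$-chain in $A$. The number of its $(t/m)$-steps is at least $\rho>N_3$, which is impossible.

\medskip\noindent\emph{Step 4: conditions (i) and (ii) of Theorem~\ref{thm:cover} hold.}
Suppose that $U_j$ meets $\Delta(S)$. Each function $p_j\circ\Phi_r$ is convex on the simplices of $\Sigma_\rho$. Hence $p_j(\Phi_r(v))\ge2t$ for some $r\le\rho$ and some vertex $v$ of $\Sigma_\rho$ in $\Delta(S)$. The number $V$ of vertices of $\Sigma_\rho$ in $\Delta(S)$ does not depend on $S$. By \eqref{eq:few}, condition (i) holds with $L=(\rho+1)VN_1$.

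For fixed $j$, Lemma~\ref{lem:cones}(iii) gives $p_j<2t$ on $A_n$ for all large $n$. Together with \eqref{eq:section}, this gives (ii).

\medskip\noindent\emph{Step 5: no point lies in $m$ of the sets $U_j$.}
Fix $\lambda$ and write $x_r:=\Phi_r(\lambda)$. Let $r_0:=0$. As long as possible, let $r_{k+1}$ be the least $r\in(r_k,\rho]$ such that $\|T(x_{r_k}-x_r)\|_\infty\ge t$. The points $x_{r_k}$ form a $\cK_{n_0}$-chain in which every step is a $t$-step, so there are at most $N_2+1$ of them. If $p_j(x_r)\ge2t$ and $r_k$ is the last selected index with $r_k\le r$, then $p_j(x_{r_k})\ge t$. By \eqref{eq:few}, $\lambda$ belongs to $U_j$ for at most $N_1(N_2+1)=m-1$ indices $j$.

Steps 3, 4 and 5 contradict Theorem~\ref{thm:cover}.
\end{proof}

\begin{remark}
Operators from $X$ into $c_0$ correspond to weak$^*$ null sequences in $X^*$, and finitely many such sequences can be merged into one. So, under condition (a), $\GHe(A,\cC)$ is dense in $\Min(A,\cC)$ for the topology of uniform convergence on weak$^*$ null sequences. This strengthens the weak density theorem of \cite{Fu,NgZheng}, for instance for all closed bounded convex subsets of $L^p[0,1]$, $1<p<\infty$. The target $c_0$ cannot be replaced by $\ell^2$, $C[0,1]$ or $\ell^\infty$, because of the example in \cite{DDM} and the fact that these spaces contain $\ell^2$.
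\end{remark}

The first two applications allow an arbitrary closed normal cone.

\begin{corollary}\label{cor:lp}
The following statements hold.
\begin{itemize}
\item[(i)] If $\cC\subset c_0$ is a closed normal cone and $A\subset c_0$ is super weakly compact and convex, then $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$.
\item[(ii)] Let $1<p<\infty$, let $\cC\subset\ell^p$ be a closed normal cone, and let $A\subset\ell^p$ be closed, bounded and convex. For every $\bar x\in\Min(A,\cC)$ there is a sequence $(y_k)_k$ in $\GHe(A,\cC)$ with $\|y_k-\bar x\|_r\to0$ for all $r\in(p,\infty]$.
\end{itemize}
\end{corollary}
\begin{proof}
Both spaces are separable, so $\cC$ has a base. Apply Theorem~\ref{thm:main} to the identity of $c_0$ and to the inclusion of $\ell^p$ in $c_0$. For $p<r<\infty$, use $\|x\|_r^r\le\|x\|_p^p\|x\|_\infty^{r-p}$.
\end{proof}

The range of $r$ in (ii) is optimal; see Remark~\ref{rem:ddm}. In the next applications super weak compactness is not assumed. It comes from the following lemma.

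\begin{lemma}\label{lem:sparse}
Let $Y$ be $c_0$ or $d(w,1)$, and let $D\subset Y$ be weakly compact. Assume that for every $\epsilon>0$ there is $N$ such that each point of $D$ is within $\epsilon$ of a vector with at most $N$ nonzero coordinates. Then $D$ is super weakly compact.
\end{lemma}
\begin{proof}
Let $E:=\{e_n\colon n\in\N\}$. By symmetry of the basis, every sequence of distinct elements of $E^\cU$ is isometrically equivalent to $(e_n)_n$, and is therefore weakly null. By the Eberlein--\v{S}mulian theorem, $W:=E^\cU\cup\{0\}$ is weakly compact. Given $\epsilon>0$, take $N$ as in the statement. Since $D$ is bounded, there is $M>0$ such that
\[
D^\cU\subset\Bigl\{\sum_{i=1}^Na_iz_i\colon|a_i|\le M,\ z_i\in W\Bigr\}+\epsilon B_{Y^\cU},
\]
and the first set on the right is weakly compact. By Grothendieck's lemma \cite[Chapter XIII]{Diestel}, a set that lies within $\epsilon$ of a weakly compact set for every $\epsilon>0$ is relatively weakly compact.
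\end{proof}

\begin{corollary}\label{cor:lattice}
Let $X$ be a Banach lattice of real sequences, with the coordinatewise order, that contains all finitely supported sequences. Let $\cC$ be its positive cone, and assume that $\varphi(n):=\inf_{|F|=n}\|\one_F\|\to\infty$. Then every efficient point of a weakly compact convex set $A\subset X$ is a uniform limit of points of $\GHe(A,\cC)$.
\end{corollary}
\begin{proof}
If $x\in X$ has $n$ coordinates of modulus greater than $\epsilon$, then $\epsilon\varphi(n)\le\|x\|$. Hence $X\subset c_0$. The inclusion $T$ is positive, so it is bounded, and $x\mapsto\sum_n2^{-n}x_n$ belongs to $\cC^\#$. The same inequality and Lemma~\ref{lem:sparse} show that $T(A)$ is super weakly compact. Thus condition (b) of Definition~\ref{def:adm} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

We can now prove norm density for all weakly compact convex sets in a space whose natural cone fails \eqref{eq:S}.

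\begin{theorem}\label{thm:lorentz}
Let $\cC$ be a closed normal cone in $d(w,1)$, for example the natural one. Then
\[
\Min(A,\cC)\subset\overline{\GHe(A,\cC)}=\overline{\Pos(A,\cC)}
\]
for every weakly compact convex set $A\subset d(w,1)$.
\end{theorem}
\begin{proof}
By translation, it suffices to treat the efficient point $0$. We claim that
\begin{equation}\label{eq:tails}
\lim_{s\to0^+}\ \sup_{x\in A}\bigl\|x\one_{\{|x|\le s\}}\bigr\|=0.
\end{equation}
Otherwise there are $\epsilon>0$, numbers $s_k\to0$ and points $x^k\in A$ with $\|x^k\one_{E_k}\|\ge2\epsilon$, where $E_k:=\{i\colon|x^k_i|\le s_k\}$. Passing to a subsequence, we may assume that $x^k\to x$ weakly. By a gliding hump argument, we may also assume that there are finite intervals $J_1<J_2<\cdots$ such that the vectors $b^k:=x^k\one_{J_k}$ satisfy $\|x^k-x-b^k\|\to0$. In particular, $(b^k)_k$ is weakly null.

If $x_i\ne0$, then $i\notin E_k$ for all large $k$. Hence $\|x\one_{E_k}\|\to0$, and so $\|b^k\one_{E_k}\|\ge\epsilon$ for all large $k$. Since $\|b^k\one_{E_k}\|_\infty\le s_k$, Fact~\ref{fact:lorentz} gives $c>0$ and a further subsequence such that
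\[
\Bigl\|\sum_ka_kb^k\Bigr\|\ge\Bigl\|\sum_ka_kb^k\one_{E_k}\Bigr\|\ge c\sum_k|a_k|
\]
for all finitely supported $(a_k)_k$. This is impossible for a weakly null sequence, and \eqref{eq:tails} follows.

As $A$ is bounded and $\sum_nw_n=\infty$, the cardinality of $\{|x|>s\}$ is bounded on $A$ for each $s>0$. By \eqref{eq:tails} and Lemma~\ref{lem:sparse}, $A$ is super weakly compact. The cone has a base because the space is separable. Theorem~\ref{thm:main}, applied to the inclusion in $c_0$, yields $y_k\in\GHe(A,\cC)$ with $\|y_k\|_\infty\to0$. By \eqref{eq:tails} again, $\|y_k\|\to0$.
\end{proof}

\begin{remark}\label{rem:ddm}
For convex sets, Theorem~\ref{thm:lorentz} answers \cite[Problem 1]{GM} in a strong form: norm density requires neither the separation property, nor a bounded base, nor \eqref{eq:S}. It also settles the question for all Lorentz sequence spaces. \emph{With the natural cone, norm density holds for every weakly compact convex subset of $d(w,p)$ if and only if $p=1$.} Indeed, let $X$ be $d(w,p)$ or $\ell^p$ with $1<p<\infty$, and follow \cite{DDM} in taking
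\[
A:=\{x\in B_X\colon x_1\ge x_n^2\text{ for all }n\ge2\}.
\]
The origin is efficient. It is not in $\Pos(A,\cC)$, since each $g\in\cC^\#$ is negative at $s^2e_1-se_2\in A$ for small $s>0$. If $x\in A$ and $0<\|x\|<1$, then $x_n^2<x_1$ for some $n\ge2$, and $x-se_n\in A$ for small $s>0$. So all other efficient points have norm one.
\end{remark}

The next two examples show that convexity and normality are both needed in Theorems~\ref{thm:main} and~\ref{thm:lorentz}. In them, $Y$ is $c_0$, $d(w,1)$, or $\ell^p$ with $1<p<\infty$. The sets involved are super weakly compact, by Lemma~\ref{lem:sparse}, by the proof of Theorem~\ref{thm:lorentz}, and by superreflexivity, respectively.

\begin{example}
Let $\cC$ be the natural cone of $Y$, let $a_n:=n^{-2}e_1-n^{-1}e_2$, and let $A:=\{0\}\cup\{a_n,\,a_n-e_n\colon n\ge3\}$. Then $0\in\Min(A,\cC)$, but $\|y\|_\infty\ge1$ for every $y\in\GHe(A,\cC)$.
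\end{example}
\begin{proof}
The origin is efficient, because all other points of $A$ have a positive first coordinate. If $\cK$ is a cone with $e_2\in\inte(\cK)$, then $a_n\in-\cK$ for large $n$, since $-na_n\to e_2$. So $0\notin\GHe(A,\cC)$. Finally, $a_n$ is not efficient, since $a_n-e_n\le a_n$.
\end{proof}

\begin{example}
For $y\in Y$ put $\sigma_k(y):=\sum_ny_n\min\{2^{-n},2^{-k}\}$. In $\R\times Y$, which we identify with $Y$ by shifting coordinates, let
\begin{align*}
\cC&:=\{(a,y)\colon a\ge0,\ \sigma_k(y)\ge0\text{ for all }k\ge1\},\\
A&:=\Bigl\{(a,-y)\colon y_n\ge0\text{ for all }n,\ \sum_ny_n\le1,\ \sigma_1(y)^2\le a\le1\Bigr\}.
\end{align*}
Then $\cC$ is a closed cone with a base, $A$ is weakly compact and convex, and $0\in\Min(A,\cC)$. However, $\|x\|_\infty\ge1/2$ for every $x\in\GHe(A,\cC)$.
\end{example}
\begin{proof}
The identity $\sigma_k(y)-\sigma_{k+1}(y)=2^{-k-1}(y_1+\dots+y_k)$ shows that $\cC\cap(-\cC)=\{0\}$, so $\cC$ has a base. The set $A$ is closed and convex. It is weakly compact because $y$ ranges over the closed convex hull of the weakly null sequence $(e_n)_n$. The origin is the only point of $A$ with $a\le0$, so it is efficient. It is not in $\Pos(A,\cC)$, because $(0,e_1)\in\cC$ and $(s^2,-se_1)\in A$ for $0<s\le1$.

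Let $(a,-y)\ne0$ be efficient. Then $y\neq0$, so $0<\sigma_1(y)\le1/2$. Choose a convex combination $y'$ of two consecutive unit vectors with $\sigma_1(y')=\sigma_1(y)$. For every $k$,
\[
\sigma_k(y)\le\min\{\sigma_1(y),2^{-k}\}=\sigma_k(y').
\]
Thus $(a,-y')\in A$ and $(a,-y')\le(a,-y)$. Hence $y=y'$, and $\|y\|_\infty\ge1/2$.
\end{proof}

For functions on $(0,\infty)$, the counterpart of $\ell^{p,1}$ is the Lorentz space $L^{p,1}(0,\infty)$, and the counterpart of uniform convergence of sequences is convergence in measure. Our last theorem shows that Corollary~\ref{cor:lattice} and Theorem~\ref{thm:lorentz} both fail in this setting. As in \cite{DDM}, a parabola makes the origin improper. The other efficient points are forced to stay away from it by means of the familiar representation of a function by its subgraph, which needs a nonatomic measure.

\begin{theorem}\label{thm:function}
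Let $1<p<\infty$ and $1\le q<\infty$, let $\cC$ be the natural cone of $L^{p,q}(0,\infty)$, and let $\mu$ be Lebesgue measure. There is a super weakly compact convex set $A\subset L^{p,q}(0,\infty)$ such that $0\in\Min(A,\cC)\setminus\GHe(A,\cC)$ and
\[
\mu\{|x|\ge1/2\}\ge1/2\qquad\text{for every }x\in\Min(A,\cC)\setminus\{0\}.
\]
\end{theorem}
\begin{proof}
As a measure space, $(0,\infty)$ is isomorphic to the disjoint union $\Omega$ of the cubes $\Omega_n:=[0,1]^{n+1}$, $n\ge0$. Note that $\Omega_{n+1}=\Omega_n\times[0,1]$. Fix $1<r<p$. For a measurable $u\colon\Omega\to[0,1]$ vanishing on $\Omega_0$, let
\[
G(u):=\bigcup_{n\ge1}\{(\omega,s)\in\Omega_n\times[0,1]\colon s<u(\omega)^r\}\subset\Omega.
\]
Then $\mu(G(u))=\|u\|_r^r$. If $\|u\|_r,\|u'\|_r\le1$, H\"older's inequality gives
\begin{equation}\label{eq:subgraph}
\mu\bigl(G(u)\,\triangle\,G(u')\bigr)=\|u^r-(u')^r\|_1\le2r\|u-u'\|_r.
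\end{equation}
By uniform convexity of $L^r$, there is $\eta\in(0,1)$ such that $\|u-u'\|_r\le1/(40r)$ whenever $u,u'\in B_{L^r}$ and $\|u+u'\|_r\ge2-\eta$. Put $M:=20/\eta$.

For $\tau\in[0,1]$, let $V_\tau$ be the set of measurable $v\colon\Omega\to[0,1]$ that vanish on $\Omega_0$ and satisfy $\int_{\Omega_n}v\le2^n\tau$ for all $n\ge1$. These integral constraints are automatic on the set $F_\tau:=\bigcup\{\Omega_n\colon n\ge1,\ 2^n\tau\ge1\}$. For $v\in V_\tau$ with $\|v\|_r\le M$, put
\[
h(\tau,v):=\max\{v,\one_{G(v/M)\cap F_\tau}\}.
\]
Then $h(\tau,v)\in V_\tau$ and $\|h(\tau,v)-v\|_r\le1$. Moreover,
\begin{equation}\label{eq:loss}
\mu\bigl(G(v/M)\setminus F_\tau\bigr)\le\frac1M\sum_{n\colon2^{n+1}\tau<1}2^n\tau\le\frac1M\le\frac1{20}.
\end{equation}

Let $A$ be the closed convex hull in $L^r$ of all the functions $\tau^2\one_{\Omega_0}-h(\tau,v)$. It is bounded in $L^r$ and in $L^\infty$. So it is a closed bounded convex subset of the superreflexive space $L^r\cap L^{2p}$, which embeds continuously in $L^{p,q}$. Hence $A$ is super weakly compact in $L^{p,q}$.

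The functions $\tau^2\one_{\Omega_0}-y$, with $\tau\in[0,1]$ and $y\in V_\tau\cap L^r$, form a closed subset of $L^r$, which is convex because the square root is concave. Therefore every point of $A$ has this form. As $V_0=\{0\}$, we get $0\in\Min(A,\cC)$. If $g\in\cC^\#$, then
\[
g\bigl(\tau^2\one_{\Omega_0}-h(\tau,\tau\one_{\Omega_1})\bigr)\le\tau^2g(\one_{\Omega_0})-\tau g(\one_{\Omega_1})<0
\]
for small $\tau>0$. By \eqref{eq:pos}, $0\notin\GHe(A,\cC)$.

Now let $x=\tau^2\one_{\Omega_0}-y$ be a nonzero efficient point, so that $\tau>0$. We claim that $\|y\|_r\ge M$. Suppose not. Since $\mu(F_\tau)=\infty$, there is a set $E\subset F_\tau\cap\{y<1\}$ of positive measure so small that $v:=\max\{y,\one_E\}\in V_\tau$ satisfies $\|v\|_r\le M$. Then $\tau^2\one_{\Omega_0}-h(\tau,v)$ is a point of $A$ below $x$ and different from it. This proves the claim.

Let $u:=y/\|y\|_r$, and let $\psi$ be a norm one functional on $L^r$ with $\psi(u)=1$. Choose a finite convex combination with $\|y-\sum_i\beta_ih(\tau_i,v_i)\|_r\le1/20$. Then $\sum_i\beta_i\psi(v_i)\ge M-2$, that is,
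\[
\sum_i\beta_i\bigl(1-\psi(v_i/M)\bigr)\le\frac2M=\frac\eta{10}.
\]
All terms of this sum are nonnegative. So the indices with $\psi(v_i/M)\ge1-\eta$ have total weight at least $9/10$. For each of them $\|u+v_i/M\|_r\ge2-\eta$, and \eqref{eq:subgraph} gives $\mu(G(u)\triangle G(v_i/M))\le1/20$. Using \eqref{eq:loss} and $\mu(G(u))=1$, we obtain $\int_{G(u)}h(\tau_i,v_i)\ge9/10$ for these indices. Therefore
\[
\int_{G(u)}y\ge\frac{81}{100}-\frac1{20}>\frac34.
\]
Since $0\le y\le1$ and $\mu(G(u))=1$, it follows that $\mu\{y\ge1/2\}\ge1/2$.
\end{proof}

We end with a case that our method does not reach.

\begin{problem}
Let $\cC$ be the natural cone of $c_0$. Does $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$ hold for every weakly compact convex set $A\subset c_0$?
\end{problem}

By Corollary~\ref{cor:lp}(i), a counterexample cannot be super weakly compact. For general weakly compact sets the uniform bounds of Proposition~\ref{prop:chains} and Lemma~\ref{lem:blocks} can fail, so a positive answer would seem to need an infinite-dimensional substitute for Theorem~\ref{thm:cover}.

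\end{document}
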